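\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{lmodern}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{A Short Existence Proof for Stable Networks in Constrained Weighted Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fixary, Castera and Laraki \cite{fcl} show that a weighted network game with capacity and budget constraints has a coalitionwise stable network when payoffs are continuous and componentwise quasiconcave.
We give a short proof of this theorem from Brouwer's fixed point theorem.
One formula, in which the budgets do not appear, defines a continuous vector field that makes an acute angle with every profitable deviation.
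Moving along this field and projecting back onto the feasible set gives a map whose fixed points are stable.
The argument uses no correspondence, and applies to any nonempty compact convex set of networks.
For feasible sets with nonempty interior, we also give short proofs of the three theorems of \cite{fcl} on perfection.
In particular, under fixed-sign componentwise monotonicity, a linear program yields a trembling-hand equilibrium, even if payoffs are discontinuous.
\end{abstract}

\begin{highlights}
\item Under continuity and componentwise quasiconcavity, one application of Brouwer's theorem yields a coalitionwise stable network.
\item The proof needs neither lower hemicontinuity nor a maximal element theorem.
\item The known theorems on perturbed and trembling-hand equilibria under constraints also receive short proofs.
\end{highlights}

\end{frontmatter}

\section{Introduction}

Since the work of Jackson and Wolinsky \cite{jw}, stability in network formation has rested on an asymmetry: one agent can weaken a relationship, whereas strengthening it takes the consent of everyone involved.
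Bich and Morhaim \cite{bm20} proved that, when links carry continuous weights, a pairwise stable network exists as soon as payoffs are continuous, and quasiconcave in each of the agent's own links.
Herings and Zhan \cite{hz} later recast pairwise stable networks, for computational purposes, as Nash equilibria of a game played by the links.

Castera, Fixary and Laraki \cite[Theorem 3.3]{cfl} extended the existence theorem to coalitions of any size and to agents with limited budgets.
This result is also the basic theorem of Fixary, Castera and Laraki \cite[Theorem 3.1]{fcl}, who derive their other existence results from it.
Both papers prove it by the same method, which they credit to \cite[Theorem 6.1]{bm17}, and we know of no other proof in the constrained setting.
They associate with each feasible network $x$ the set $\Psi(x)$ of feasible networks that can be reached by one profitable deviation.
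They check that $\Psi$ is lower hemicontinuous and that $x$ is never in the convex hull of $\Psi(x)$, and then apply a maximal element theorem of Yannelis and Prabhakar \cite[Theorem 5.2]{yp}.
Most of the effort goes into lower hemicontinuity.
A deviation that exhausts a budget at $x$ may be infeasible near $x$, so it must be adjusted, with separate treatment of binding and slack budgets.

The first purpose of this paper is to prove the theorem without this step, and with Brouwer's theorem in place of the maximal element theorem (see Theorem \ref{thm_stable}).
The idea is to separate incentives from feasibility.
We measure by one signed number how much each coalition wishes to change its weight, \emph{ignoring the budgets}.
This number is an integral of a continuous function over a fixed interval, so it depends continuously on the network.
Feasibility is then restored by a Euclidean projection.

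The ingredients have well-known origins.
Building a Brouwer map from the positive parts of payoff gains is the idea of Nash \cite{nash}.
The projection step is the textbook proof \cite[Chapter I]{ks} of the Hartman--Stampacchia theorem on variational inequalities \cite{hs}.
The variational treatment of noncooperative games with a shared convex constraint goes back to Rosen \cite{rosen}; see Bueno, Calder\'on and Cotrina \cite{bcc} for quasiconcave payoffs.
Finally, the observation that quasiconcavity prevents a coalition from having profitable deviations in both directions is already used in \cite[Appendix A]{fcl}.
Our contribution is the vector field (\ref{eq_field}), which encodes unilateral decreases and unanimous increases in one continuous expression.

Our second purpose concerns perfection in the sense of Selten \cite{selten}, which Bich and Teteryatnikova \cite{bt} brought to network formation and which is adapted to constraints in \cite{fcl}.
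Here the feasible set is assumed to have nonempty interior.
Under the payoff assumptions above, the existence of perturbed equilibria follows at once from Theorem \ref{thm_stable} (see Theorem \ref{thm_perturbed}).
For continuous and componentwise strictly monotonic games, we condense the proof in \cite{fcl} that perturbed and trembling-hand equilibria coincide (see Theorem \ref{thm_equiv}).
For fixed-sign componentwise monotonic games, we obtain a trembling-hand equilibrium by maximizing a linear function, with no fixed point theorem and no continuity assumption (see Theorem \ref{thm_tremble}).
Our four theorems carry the same numbers as their counterparts in \cite{fcl}, and no result of that paper is assumed.

\section{The Model}

We work in the model of \cite{fcl}.

\begin{definition}[Constrained network game]
A \emph{constrained network game} $G$ consists of a nonempty finite set $I$ of agents, a nonempty family $E$ of nonempty subsets of $I$ called coalitions, budgets $b_i \in (0,+\infty]$ for $i \in I$, capacities $c_e \in [0,1]$ for $e \in E$, and payoff functions $u_i : X(G) \to \mathbb{R}$ for $i \in I$, where
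$$X(G) = \prod_{e \in E} [0,c_e]$$
is the set of \emph{networks}. Writing $s_i(x) = \sum_{e \ni i} x_e$, the set of \emph{feasible} networks is
$$\mathcal{F}(G) = \{x \in X(G) : s_i(x) \leq b_i \text{ for all } i \in I\}. \quad \Diamond$$
\end{definition}

The set $\mathcal{F}(G)$ is compact and convex, and it contains $\mathbf{0}$.
We write $(d,x_{-e})$ for the network $x$ with its $e$-coordinate replaced by $d$.
The game $G$ is:
\begin{enumerate}
\item \emph{continuous} if all the $u_i$ are continuous;
\item \emph{componentwise quasiconcave} (resp. \emph{componentwise strictly monotonic}) if $u_i(\cdot,x_{-e})$ is quasiconcave (resp. strictly monotonic) on $[0,c_e]$ whenever $i \in e \in E$ and $x \in X(G)$;
\item \emph{fixed-sign componentwise monotonic} if, whenever $i \in e \in E$, the functions $u_i(\cdot,x_{-e})$, $x \in X(G)$, are all nonincreasing or all nondecreasing.
\end{enumerate}

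\section{Coalitionwise Stability}

We define profitability first, without reference to budgets, and stability afterwards.

\begin{definition}[Profitable deviation]
Let $x \in X(G)$ and $e \in E$. A weight $d \in [0,c_e]$ is \emph{profitable for $e$ at $x$} in either of the following cases:
\begin{enumerate}
\item (Decrease) $d < x_e$, and $u_i(d,x_{-e}) > u_i(x)$ for some $i \in e$.
\item (Increase) $d > x_e$, and $u_i(d,x_{-e}) > u_i(x)$ for all $i \in e$. $\Diamond$
\end{enumerate}
\end{definition}

\begin{definition}[Stable network]
Let $K \subset X(G)$. A network $x \in K$ is \emph{stable on $K$} if, for every $e \in E$, no weight $d$ with $(d,x_{-e}) \in K$ is profitable for $e$ at $x$.
The networks that are stable on $\mathcal{F}(G)$ are called \emph{coalitionwise stable}, and they form the set $\mathcal{E}(G)$. $\Diamond$
\end{definition}

Lowering a weight preserves feasibility, so this is the notion of coalitionwise stability in \cite[Definition 3.2]{fcl}.

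We use two classical tools. The first is the following theorem.

\begin{theorem*}[Brouwer \cite{brouwer}]
A continuous map from a nonempty compact convex subset of a Euclidean space into itself has a fixed point.
\end{theorem*}

The second is the nearest-point projection $p$ onto a nonempty compact convex set $K \subset \mathbb{R}^E$. It is continuous and satisfies (see \cite[Chapter I]{ks})
\begin{equation} \label{eq_proj}
\langle z - p(z),\, y - p(z) \rangle \leq 0 \qquad (z \in \mathbb{R}^E,\ y \in K).
\end{equation}

The case $K = \mathcal{F}(G)$ of the next statement is the existence theorem of \cite{cfl,fcl}.

\begin{theorem} \label{thm_stable}
Suppose that $G$ is continuous and componentwise quasiconcave.
Then every nonempty compact convex set $K \subset X(G)$ contains a network that is stable on $K$.
In particular, $G$ has a coalitionwise stable network.
\end{theorem}

\begin{proof}
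Write $[a]^+ = \max\{a,0\}$. For $e \in E$, $t \in [0,c_e]$ and $x \in X(G)$, put
\begin{equation} \label{eq_field}
\begin{aligned}
\varphi_e(t,x) &= \min_{i \in e} \Big\{ (t-x_e)\,\big[u_i(t,x_{-e}) - u_i(x)\big]^+ \Big\},\\
v_e(x) &= \int_0^{c_e} \varphi_e(t,x)\,\mathrm{d}t.
\end{aligned}
\end{equation}
Each $\varphi_e$ is continuous on a compact set, so $v = (v_e)_{e \in E}$ is continuous.
A minimum is negative when some term is negative, and positive when all terms are positive.
Hence $\varphi_e(t,x)$ is negative if $t$ is a profitable decrease, positive if $t$ is a profitable increase, and zero otherwise.

A coalition $e$ cannot have both a profitable decrease $t$ and a profitable increase $t'$ at $x$.
Indeed, a member who gains at $t$ would also gain at $t'$, which contradicts quasiconcavity because $t < x_e < t'$.
So, if $d$ is profitable, the continuous function $t \mapsto (d-x_e)\varphi_e(t,x)$ is nonnegative on $[0,c_e]$ and positive at $t = d$. Also $c_e > 0$, since $d \neq x_e$. Integrating, we get
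\begin{equation} \label{eq_sign}
(d-x_e)\,v_e(x) > 0 \quad \text{whenever $d$ is profitable for $e$ at $x$.}
\end{equation}

By Brouwer's theorem, some $x \in K$ satisfies $x = p(x+v(x))$.
If $y = (d,x_{-e})$ belongs to $K$, then (\ref{eq_proj}) with $z = x+v(x)$ reads $(d-x_e)\,v_e(x) \leq 0$.
By (\ref{eq_sign}), $d$ is not profitable. Thus $x$ is stable on $K$.
\end{proof}

The lower hemicontinuity established in \cite{fcl} is not implicit in this argument. It can even fail under the hypotheses of Theorem \ref{thm_stable}.

\begin{example}
Take three agents, let $E = \{e,f,g\}$ consist of the three pairs, let all capacities be $1$, and give every agent the payoff $x_g$.
Let $K$ be the cone with apex $(1,\frac12,1)$ whose base is the disc inscribed in the face $x_g = 0$ of the cube.
At the point $(1,\frac12,0)$ of the base circle, raising $x_g$ to $1$ is profitable and stays in $K$.
No point of $K$ lies directly above any other point of that circle, so at those points no profitable deviation stays in $K$.
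The correspondence of profitable deviations within $K$ is therefore not lower hemicontinuous at $(1,\frac12,0)$. $\Diamond$
\end{example}

\section{Perfect Equilibria}

\emph{In this section and in the appendices we assume, as in \cite[Section 4]{fcl}, that $\mathcal{F}(G)$ has nonempty interior.}
The interior consists of the networks $x$ with $0 < x_e < c_e$ for all $e$ and $s_i(x) < b_i$ for all $i$.
By convexity, it is dense in $\mathcal{F}(G)$.

\subsection{Perturbed Equilibria}

For $\varepsilon \in \mathbb{R}_+^E$ and $\eta \in \mathbb{R}_+^I$, let
$$\mathcal{F}_{\varepsilon,\eta} = \Big\{x \in \prod_{e \in E} [\varepsilon_e,c_e-\varepsilon_e] : s_i(x) \leq b_i - \eta_i \text{ for all } i \in I\Big\}.$$
In our terminology, Definition 4.1 of \cite{fcl} reads as follows.

\begin{definition}[Perturbed equilibrium]
The set $\mathcal{P}(G)$ of \emph{perturbed equilibria} consists of the $x \in \mathcal{F}(G)$ for which there is a sequence $(\varepsilon^n,\eta^n,x^n) \to (\mathbf{0},\mathbf{0},x)$ such that, for each $n$:
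\begin{enumerate}
\item $0 < \varepsilon^n_e < c_e/2$ for all $e \in E$, and $0 < \eta^n_i < b_i$ for all $i \in I$;
\item $x^n$ is stable on $\mathcal{F}_{\varepsilon^n,\eta^n}$. $\Diamond$
\end{enumerate}
\end{definition}

Theorem \ref{thm_stable} applies directly to the perturbed sets, so no auxiliary games are needed.

\begin{theorem} \label{thm_perturbed}
If $G$ is continuous and componentwise quasiconcave, then $\mathcal{P}(G) \neq \emptyset$.
\end{theorem}

\begin{proof}
See \ref{pf_perturbed}.
\end{proof}

\subsection{Trembling-Hand Equilibria}

In the second refinement \cite[Definition 4.4]{fcl}, profitability is evaluated after the other weights tremble, while feasibility is evaluated at the limit network.

\begin{definition}[Trembling-hand equilibrium]
The set $\mathcal{T}(G)$ of \emph{trembling-hand equilibria} consists of the $x \in \mathcal{F}(G)$ for which there is a sequence $x^n \to x$ such that, for each $n$:
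\begin{enumerate}
\item $x^n \in \mathrm{int}(\mathcal{F}(G))$;
\item for every $e \in E$, no weight $d$ with $(d,x_{-e}) \in \mathcal{F}(G)$ is profitable for $e$ at $(x_e,x^n_{-e})$. $\Diamond$
\end{enumerate}
\end{definition}

Suppose that $G$ is fixed-sign componentwise monotonic.
Let $E^-$ be the set of coalitions $e$ having a member $i$ such that $u_i(\cdot,x_{-e})$ is nonincreasing for all $x$, and let $E^+ = E \setminus E^-$.
Given $K \subset X(G)$, call $x \in K$ \emph{saturated in $K$} if $x_e$ is the smallest element of $\{d : (d,x_{-e}) \in K\}$ for each $e \in E^-$, and the largest for each $e \in E^+$.
The next proposition isolates a description that is also at work in \cite[Appendices C and D]{fcl}.

\begin{proposition} \label{prop_sat}
Let $G$ be fixed-sign componentwise monotonic.
A network saturated in $K \subset X(G)$ is stable on $K$, and a network saturated in $\mathcal{F}(G)$ belongs to $\mathcal{T}(G)$.
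If $G$ is also componentwise strictly monotonic, both converses hold.
\end{proposition}

\begin{proof}
At any network, coalitions in $E^-$ have no profitable increase, and coalitions in $E^+$ have no profitable decrease.
So, if $x$ is saturated in $K$, no $d$ with $(d,x_{-e}) \in K$ is profitable for $e$ at $(x_e,y_{-e})$, whatever $y \in X(G)$.
For the first claim, take $y = x$. For the second, let $y$ run through any interior sequence converging to $x$.

Under strict monotonicity, every decrease for $e \in E^-$ and every increase for $e \in E^+$ is profitable.
So, if $x \in K$ is not saturated, there are $e$ and $d$ with $(d,x_{-e}) \in K$ such that $d$ is profitable for $e$ at $(x_e,y_{-e})$ for all $y \in X(G)$.
This gives both converses.
\end{proof}

The two remaining theorems of \cite{fcl} follow from this description.

\begin{theorem} \label{thm_equiv}
If $G$ is continuous and componentwise strictly monotonic, then $\mathcal{P}(G) = \mathcal{T}(G) = \mathcal{E}(G)$.
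\end{theorem}

\begin{proof}
See \ref{pf_equiv}.
\end{proof}

\begin{theorem} \label{thm_tremble}
If $G$ is fixed-sign componentwise monotonic, then every maximizer of
$$L(x) = \sum_{e \in E^+} x_e - \sum_{e \in E^-} x_e$$
over $\mathcal{F}(G)$ is a trembling-hand equilibrium. In particular, $\mathcal{T}(G) \neq \emptyset$.
\end{theorem}

\begin{proof}
See \ref{pf_tremble}.
\end{proof}

\section{Further Remarks}

Brouwer's theorem is the only non-elementary input to Theorem \ref{thm_stable}, and the existence of coalitionwise stable networks implies it in return.
This follows from the familiar device of an imitation game (see, e.g., \cite{mt}).
Given a continuous map $h : [0,1]^m \to [0,1]^m$, take $2m$ agents, the singletons as coalitions, and unit capacities and budgets.
Write networks as pairs $(y,z) \in [0,1]^m \times [0,1]^m$, and set
$$u_k(y,z) = -(y_k-z_k)^2, \qquad u_{m+k}(y,z) = -(z_k-h_k(y))^2 \qquad (1 \leq k \leq m).$$
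This game is continuous and componentwise quasiconcave, and each of its coalitionwise stable networks satisfies $y = z = h(y)$.

Since the field $v$ does not depend on $K$, the same proof covers other constraints, such as several resources per agent, budgets shared by groups, or minimum commitments.
It is enough that the feasible set be nonempty, compact and convex, with decreases as well as increases required to remain in it.

\appendix

\section{Proof of Theorem \ref{thm_perturbed}} \label{pf_perturbed}

Fix $z \in \mathrm{int}(\mathcal{F}(G))$, and let every coordinate of $\varepsilon^n$ and $\eta^n$ be $1/n$.
For large $n$, these parameters satisfy the required bounds, and the compact convex set $\mathcal{F}_{\varepsilon^n,\eta^n}$ contains $z$.
By Theorem \ref{thm_stable}, some network $x^n$ is stable on this set.
A subsequence of $(x^n)$ converges in the compact set $\mathcal{F}(G)$, and its limit belongs to $\mathcal{P}(G)$ by definition. $\square$

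\section{Proof of Theorem \ref{thm_equiv}} \label{pf_equiv}

This is a condensed version of the argument in \cite[Appendix C]{fcl}, which builds on \cite{bt}.

For $i \in e$, the function $x \mapsto u_i(c_e,x_{-e}) - u_i(0,x_{-e})$ is continuous and never zero on the connected set $X(G)$, so its sign is constant.
Thus $G$ is fixed-sign componentwise monotonic.
By Proposition \ref{prop_sat}, $\mathcal{T}(G) = \mathcal{E}(G)$, and a network $x \in \mathcal{F}_{\varepsilon,\eta}$ is stable on $\mathcal{F}_{\varepsilon,\eta}$ if and only if
\begin{equation} \label{eq_sat}
\begin{aligned}
x_e - \varepsilon_e &= 0 && (e \in E^-),\\
\min\Big\{c_e - \varepsilon_e - x_e,\ \min_{i \in e}\big(b_i - \eta_i - s_i(x)\big)\Big\} &= 0 && (e \in E^+).
\end{aligned}
\end{equation}
These equations pass to the limit in $(\varepsilon,\eta,x)$, and $\mathcal{F}_{\mathbf{0},\mathbf{0}} = \mathcal{F}(G)$. Hence $\mathcal{P}(G) \subset \mathcal{E}(G)$.

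Conversely, let $x \in \mathcal{E}(G)$, so that (\ref{eq_sat}) holds at $(\mathbf{0},\mathbf{0},x)$.
Choose networks $x^n \in \mathrm{int}(\mathcal{F}(G))$ converging to $x$, and put $r_n = \frac1n + \sum_{e \in E} |x^n_e - x_e|$.
After discarding finitely many terms, we have $r_n < c_e/2$ for all $e$ and $r_n < b_i$ for all $i$. Define
$$\varepsilon^n_e = \min\{x^n_e,\ c_e - x^n_e,\ r_n\}, \qquad \eta^n_i = \min\{b_i - s_i(x^n),\ r_n\}.$$
These numbers lie in $(0,r_n]$, and $x^n \in \mathcal{F}_{\varepsilon^n,\eta^n}$.
A constraint that binds at $x$ has slack at most $r_n$ at $x^n$. Since $r_n < c_e/2$, it follows that
\begin{align*}
x_e = 0 \ &\Longrightarrow\ x^n_e = \varepsilon^n_e,\\
x_e = c_e \ &\Longrightarrow\ x^n_e = c_e - \varepsilon^n_e,\\
s_i(x) = b_i \ &\Longrightarrow\ s_i(x^n) = b_i - \eta^n_i.
\end{align*}
Therefore (\ref{eq_sat}) holds at $(\varepsilon^n,\eta^n,x^n)$. As $r_n \to 0$, we conclude that $x \in \mathcal{P}(G)$. $\square$

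\section{Proof of Theorem \ref{thm_tremble}} \label{pf_tremble}

The linear function $L$ attains its maximum on the nonempty compact set $\mathcal{F}(G)$.
Lowering the weight of a coalition in $E^-$, or raising that of a coalition in $E^+$, strictly increases $L$.
Every maximizer is thus saturated in $\mathcal{F}(G)$, and belongs to $\mathcal{T}(G)$ by Proposition \ref{prop_sat}. $\square$

\end{document}
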